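# Minimax Rates for Kernel Adversarial Estimation under Source Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuisance functions defined by conditional moment restrictions are often estimated by a game between two reproducing kernel Hilbert spaces (RKHSs). Olivas-Martinez and Rotnitzky (2025) bounded the root mean squared error (RMSE) and the weak error of such an estimator under a source condition of order $\beta$, and asked whether it is minimax optimal. We determine the minimax RMSE in their model. If the eigenvalues of the critic's kernel decay like $j^{-1/p}$, the rate is $n^{-\beta/(2+\beta+\max\{\beta,p\})}$ for every $\beta>0$. A split-sample version of the estimator attains it with no logarithmic loss, no link condition and no uniqueness assumption. The original estimator, iterated when $\beta>2$, attains the same expression with $2p$ in place of $p$, and in general no deterministic tuning does better. Both rates are polynomially faster than the known one. We also obtain the optimal weak error, relax the closedness condition, and weaken the requirements for root-$n$ inference.

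## 1. Introduction

Instrumental variable, proximal and shadow variable methods identify a parameter through a function that solves a conditional moment equation. Adversarial methods estimate this function by training it against a critic that searches for violated moments (Dikkala et al., 2020; Ghassami et al., 2022). When both players range over RKHSs and are penalized by their RKHS norms, the result is the kernel regularized adversarial stabilized (KRAS) estimator.

Olivas-Martinez and Rotnitzky (2025), henceforth OR, analyzed KRAS under a source condition of order $\beta$ and a closedness condition. Their Theorems 4 and 5 give a weak error of order $\delta_n$ and an RMSE of order $\delta_n^{b/(1+b)}$. Here $b=\min\{\beta,1\}$ and $\delta_n$ is the critical radius of the critic class. They left open whether iteration removes the saturation at $\beta=1$, whether closedness can be relaxed, and whether KRAS is minimax optimal.

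This paper addresses all three questions. With critic eigenvalues of order $j^{-1/p}$, one has $\delta_n\asymp n^{-1/(2+2p)}$. The table lists the exponents $\kappa$ of the resulting rates $n^{-\kappa}$.

| | RMSE | Weak error |
|---|---|---|
| KRAS, bound of OR | $\dfrac{b}{2(1+b)(1+p)}$ | $\dfrac1{2(1+p)}$ |
| KRAS, this paper | $\dfrac{\beta}{2+\beta+\max\{\beta,2p\}}$ | $\dfrac{1+\beta}{2(1+\beta+p)}$ |
| Split KRAS, and minimax lower bound | $\dfrac{\beta}{2+\beta+\max\{\beta,p\}}$ | $\dfrac{1+\beta}{2(1+\beta+p)}$ |

For example, at $\beta=p=1/2$ the three RMSE exponents are $1/9$, $1/7$ and $1/6$. When $\beta\ge p$, the minimax RMSE is $n^{-\beta/(2+2\beta)}$, and the exponent does not depend on the complexity of either RKHS.

Two facts explain these rates. First, an RKHS with a bounded kernel embeds in $\mathcal L^2$ by a Hilbert–Schmidt map, so the leading variance term in the RMSE has no complexity factor. Second, the next term is the many-instrument bias familiar from two-stage least squares, and sample splitting reduces it. The main difficulty is that, for $\beta<p$, the optimal penalty is much smaller than $\delta_n^2$. We handle this range by an exact factorization of the empirical normal operator.

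Section 2 describes the target parameter and Section 3 the estimators. Section 4 states the upper and lower bounds. Section 5 compares them with earlier work, and Section 6 notes their limitations. Proofs are in the appendices.

## 2. Target Parameter

We use the setting of OR. We observe independent copies of a vector $O$ with subvectors $W$ and $Z$, which may share a component $X$. For a known bounded function $r$, let
$$\mathcal Th(Z)=\mathbb E\{r(O)h(W)\mid Z\}.$$
Let $g\mapsto m(O;g)$ be a known linear map with Riesz representer $\rho$, so that $\mathbb E\,m(O;g)=\mathbb E\{\rho(Z)g(Z)\}$. A known indicator $I_0=I_0(X)$ with $\rho=I_0\rho$ records structural zeros. The nuisance function is $I_0h$, where $h$ solves
$$I_0\mathcal Th=\rho. \tag{1}$$
Nonparametric instrumental variable (NPIV) regression is the case $r=I_0=1$ and $m(O;g)=Yg(Z)$.

A second linear map $\widetilde m$ defines the target $\theta_0=\mathbb E\,\widetilde m(O;I_0h)$. It also defines a dual equation of the form (1), with $W$ and $Z$ exchanged. The debiased estimator $\hat\theta$ is the cross-fitted average of
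$$\widetilde m(O;h)+m(O;g)-r(O)h(W)g(Z) \tag{2}$$
at estimates of the two nuisance functions. It is asymptotically linear and normal if (2) is estimated consistently in $\mathcal L^2$ and the weak error of one nuisance estimate times the RMSE of the other is $o_p(n^{-1/2})$. See Theorem 1 of OR and the bound that follows it.

**Notation.** We write $\|\cdot\|_2$ for $\mathcal L^2$ norms, $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Also $(a\otimes b)v=\langle b,v\rangle a$, and $\mathbb E_n$ denotes the sample mean.

## 3. Adversarial Estimation of the Nuisance Functions

Let $\mathcal H$ and $\mathcal G$ be separable RKHSs of functions of $W$ and $Z$, with measurable kernels $K_{\mathcal H}$ and $K_{\mathcal G}$. The KRAS estimator is
$$\hat h_\lambda=\arg\min_{h\in\mathcal H}\max_{g\in\mathcal G}\Big[\mathbb E_n\{2m(O;g)-2I_0\,r\,h(W)g(Z)-I_0\,g(Z)^2\}-\mu\|g\|_{\mathcal G}^2+\lambda\|h\|_{\mathcal H}^2\Big].$$
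In the notation of OR, $\mu=\lambda_{\mathcal G}/c^2$ and $\lambda=4c^2\lambda_{\mathcal H}$. They also restrict $h$ to a ball; see Remark 1.

Define
$$\phi=I_0\,r\,K_{\mathcal H}(W,\cdot),\qquad \psi=I_0K_{\mathcal G}(Z,\cdot),\qquad \Gamma=\mathbb E(\psi\otimes\psi),\qquad \hat\Gamma=\mathbb E_n(\psi\otimes\psi).$$
The operator $\hat M=(\hat\Gamma+\mu)^{-1}\mathbb E_n(\psi\otimes\phi)$ sends $v\in\mathcal H$ to the ridge regression of $I_0\,r\,v(W)$ on $Z$. The first-order condition for $\hat h_\lambda$ is
$$\mathbb E_n\{m(O;\hat Mv)-I_0\,r\,h(W)\,(\hat Mv)(Z)\}=\lambda\langle h,v\rangle_{\mathcal H}\quad\text{for all }v\in\mathcal H. \tag{3}$$

In (3), the same observations build the test functions $\hat Mv$ and evaluate the moments. The **split KRAS estimator** $\check h_\lambda$ uses two independent samples of size $n$. It computes $\hat M$ from the first, and solves (3) with $\mathbb E_n$ replaced by the mean $\mathbb E_n'$ over the second. If there is no unique solution, we set $\check h_\lambda=0$.

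Computing $\check h_\lambda$ requires one $n\times n$ linear system. In NPIV, $\check h_\lambda=\sum_i\alpha_iK_{\mathcal H}(W_i,\cdot)$, summed over the first sample, with
$$\alpha=\{\mathbf K^{\mathcal G}_{12}\mathbf K^{\mathcal H}_{21}+n\lambda(\mathbf K^{\mathcal G}_{11}+n\mu)\}^{-1}\mathbf K^{\mathcal G}_{12}\mathbf Y_2 .$$
The subscripts of the Gram matrices indicate the samples.

To avoid saturation we use classical Richardson extrapolation. For a fixed integer $t\ge1$, put
$$\hat h=\sum_{j=1}^t(-1)^{j-1}\binom tj\hat h_{j\lambda},\qquad \check h=\sum_{j=1}^t(-1)^{j-1}\binom tj\check h_{j\lambda}.$$
By partial fractions,
$$\sum_{j=1}^t(-1)^{j-1}\binom tj\frac{j}{s+j}=\prod_{j=1}^t\frac j{s+j}=:q_t(s). \tag{4}$$
Thus $\hat h$ is the iterated Tikhonov KRAS estimator with penalties $\lambda,\dots,t\lambda$. For $t=1$ it is KRAS itself.

## 4. Finite-sample Bounds and Their Optimality

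Let $A:\mathcal H\to\mathcal L^2(P_Z)$ be given by $Ah=I_0\mathcal Th$, and let $\Sigma=A^*A$. Our first assumption fixes the scale of the problem. Other finite bounds reduce to these by rescaling.

**Assumption 1 (Boundedness).** Both kernels and $|r|$ are bounded by one. Moreover, $|m(o;g)|\le\|g\|_{\mathcal G}$ for $g\in\mathcal G$, and $\|m(\cdot\,;g)\|_2\le\|I_0g\|_2$ for $g\in\mathcal L^2(P_Z)$.

Equation (1) may have many solutions. Smoothness is imposed on the one of least norm.

**Assumption 2 (Source condition).** Equation (1) has a solution in $\mathcal H$. The solution $h_0$ of minimal $\mathcal H$-norm satisfies $h_0=\Sigma^{\beta/2}w$, with $\beta>0$ and $\|w\|_{\mathcal H}\le R$.

This is Assumption 3 of OR. Their alternative Assumption 4 uses $\widetilde{\mathcal T}=AT_{\mathcal H}^{1/2}$, where $T_{\mathcal H}$ is the kernel integral operator. The two are equivalent. Indeed, in their setting $T_{\mathcal H}^{1/2}$ is a partial isometry of $\mathcal L^2(P_W)$ onto $\mathcal H$, so $T_{\mathcal H}^{1/2}(\widetilde{\mathcal T}^*\widetilde{\mathcal T})^{\beta/2}=\Sigma^{\beta/2}T_{\mathcal H}^{1/2}$.

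**Assumption 3 (Closedness).** For every $h\in\mathcal H$, $\mathcal Th\in\mathcal G$ and $\|\mathcal Th\|_{\mathcal G}\le L\|h\|_{\mathcal H}$.

By homogeneity, this is Assumption 5 of OR. Hence the hypotheses of their Theorems 4 and 5 imply Assumptions 1–3, up to rescaling.

We measure complexity by the effective dimensions
$$N_{\mathcal G}(\mu)=\operatorname{tr}\{\Gamma(\Gamma+\mu)^{-1}\},\qquad N_A(\lambda)=\operatorname{tr}\{\Sigma(\Sigma+\lambda)^{-1}\}.$$
Under Assumption 3, the $j$th eigenvalue of $\Sigma$ is at most $L^2$ times that of $\Gamma$. Therefore $N_A(\lambda)\le(1+L^2)N_{\mathcal G}(\lambda)$.

Our first result concerns the original estimator.

**Theorem 1 (KRAS).** *Suppose Assumptions 1–3 hold. There are constants $C_0,C_1$, depending only on $(R,L,t)$, with the following property. If $x\ge1$ and*
$$C_0\{N_{\mathcal G}(\mu)+x\}/n\le\mu\le\lambda\le1,$$
*then with probability at least $1-10te^{-x}$,*
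$$\|I_0(\hat h-h_0)\|_2^2\le C_1\Big\{\lambda^{\min\{\beta,2t\}}+\frac{x}{n\lambda}+\mathcal R\Big\}, \tag{5}$$
$$\|A(\hat h-h_0)\|_2^2+\lambda\|\hat h-h_0\|_{\mathcal H}^2\le C_1\Big\{\lambda^{\min\{\beta+1,2t\}}+\frac{N_A(\lambda)+x}{n}+\lambda\mathcal R\Big\}, \tag{6}$$
*where*
$$\mathcal R=\mu^2\lambda^{\min\{\beta,2\}-2}+\frac{N_{\mathcal G}(\mu)^2}{(n\lambda)^2}.$$

Up to constants, the critical radius solves $N_{\mathcal G}(\delta_n^2)=n\delta_n^2$ (Mendelson, 2002). Taking $t=1$, $\mu\asymp\delta_n^2$ and $x\asymp n\delta_n^2$ recovers the bounds of OR for $\lambda\ge\mu$. At a fixed confidence level, (5) replaces their term $\delta_n^2/\lambda$ by $1/(n\lambda)+(\delta_n^2/\lambda)^2$.

For the split estimator, the effective dimension enters the remainder linearly instead of quadratically. Closedness is also replaced by an approximation error,
$$\omega(\mu)=\mu+\sup_{\|h\|_{\mathcal H}\le1}\ \min_{g\in\mathcal G}\big\{\|Ah-I_0g\|_2^2+\mu\|g\|_{\mathcal G}^2\big\}.$$
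Assumption 3 implies $\omega(\mu)\le(1+L^2)\mu$. Since $A$ is compact, density of $\mathcal G$ in $\mathcal L^2(P_Z)$ already implies $\omega(\mu)\to0$ as $\mu\to0$.

**Theorem 2 (Split KRAS).** *Suppose Assumptions 1 and 2 hold, and fix $\eta\in(0,1)$. Put*
$$N=N_{\mathcal G}(\mu)+N_A(\lambda),\qquad \varepsilon^2=\frac1{n\lambda}+\frac N{(n\lambda)^2}.$$
*There are constants $C_0,C_1$, depending only on $(R,t,\eta)$, with the following property. If $n\mu\ge C_0\log(2n)$, $200\,\omega(\mu)\le\lambda\le1$ and $C_0\varepsilon\le1$, then with probability at least $1-\eta$ the estimator $\check h$ satisfies (5) and (6) with $x=1$ and*
$$\mathcal R=\omega(\mu)\lambda^{\min\{\beta,1\}-1}+\frac{N}{(n\lambda)^2}.$$

Theorem 2 allows $N/(n\lambda)\to\infty$, which is needed to reach the minimax rate when $\beta<p$. To state the rates, let
$$\kappa(\beta,q)=\frac{\beta}{2+\beta+\max\{\beta,q\}}.$$

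**Corollary 1.** *Suppose Assumptions 1–3 hold and $N_{\mathcal G}(\mu)\lesssim\mu^{-p}$ for some $p\in(0,1]$. Take $\mu=\lambda^{\max\{1,\beta/2\}}$ for $\hat h$, and $\mu=\lambda^{\max\{1,\beta\}}/\{200(1+L^2)\}$ for $\check h$. The following hold uniformly over laws that satisfy these conditions with the same constants.*

*(a) If $2t\ge\beta$ and $\lambda=n^{-2\kappa(\beta,2p)/\beta}$, then $\|I_0(\hat h-h_0)\|_2=O_p(n^{-\kappa(\beta,2p)})$.*

*(b) If $2t\ge\beta$ and $\lambda=n^{-2\kappa(\beta,p)/\beta}$, then $\|I_0(\check h-h_0)\|_2=O_p(n^{-\kappa(\beta,p)})$.*

*(c) If $2t\ge\beta+1$ and $\lambda=n^{-1/(1+\beta+p)}$, then both estimators have weak error $O_p(n^{-(1+\beta)/\{2(1+\beta+p)\}})$ and are consistent in $\mathcal H$-norm.*

The condition on $N_{\mathcal G}$ always holds with $p=1$. So for $\beta\ge1$, part (b) gives the rate $n^{-\beta/(2+2\beta)}$ for all bounded kernels.

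**Remark 1.** The proof of Theorem 1 shows that
$$\|\hat h_\lambda\|_{\mathcal H}\le\|h_0\|_{\mathcal H}+C\big[\{N_{\mathcal G}(\mu)+x\}/(n\lambda)\big]^{1/2}.$$
With the tunings of Corollary 1, the ball constraint of OR is therefore inactive with probability tending to one. Parts (a) and (c) thus also hold for their constrained estimator.

We now turn to lower bounds. Fix a law $Q_Z$. Let $\mathcal M$ be the set of NPIV laws with $|Y|\le1$ and $Z\sim Q_Z$ that satisfy Assumptions 1–3 with given $(\beta,R,L)$.

**Assumption 4.**

1. Under $Q_Z$, the eigenvalues of $\Gamma$ satisfy $\sigma_j\asymp j^{-1/p}$ with $p\in(0,1)$. Also $1\in\mathcal G$ and $L\ge1+\|1\|_{\mathcal G}$.
2. There are a law $Q_W$ and a function $\ell$, with $|\ell|\le1$ and $\int\ell\,dQ_W=0$, such that $\varphi_1=\int\ell(w)K_{\mathcal H}(w,\cdot)\,dQ_W(w)$ is nonzero and orthogonal in $\mathcal H$ to $\varphi_0=\int K_{\mathcal H}(w,\cdot)\,dQ_W(w)$.

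Part 1 implies $N_{\mathcal G}(\mu)\lesssim\mu^{-p}$. It covers the Sobolev space $H^\nu([0,1]^d)$ with uniform $Q_Z$ and $p=d/(2\nu)$. Part 2 holds whenever $\mathcal H$ spans at least three dimensions of $\mathcal L^2(Q_W)$: take $\ell\in\mathcal H$ that is nonzero in $\mathcal L^2(Q_W)$ and orthogonal there to $1$ and $\varphi_0$. It also holds for $K_{\mathcal H}(w,w')=ww'$ on $\{-1,1\}$, with $Q_W$ uniform and $\ell(w)=w$.

**Theorem 3 (Minimax lower bounds).** *Under Assumption 4, there is $c>0$ such that for all large $n$,*
$$\inf_{\tilde h}\sup_{P\in\mathcal M}P\big\{\|\tilde h-h_0\|_2\ge c\,n^{-\kappa(\beta,p)}\big\}\ge\tfrac14,$$
*where the infimum is over all estimators. This remains true if $W\sim Q_W$ is also imposed. If $\mathcal H=\mathcal G$, the same bound holds over $\mathcal M$ for the weak error, with rate $n^{-(1+\beta)/\{2(1+\beta+p)\}}$.*

So split KRAS has minimax RMSE for every $\beta>0$, and KRAS has minimax RMSE when $\beta\ge2p$. The next result shows that the gap for $\beta<2p$ belongs to the estimator itself.

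**Theorem 4 (Sharpness for KRAS).** *Suppose part 1 of Assumption 4 holds, $W\in\{-1,1\}$ and $K_{\mathcal H}(w,w')=ww'$. For each $t$, there is $c>0$ such that for all large $n$,*
$$\inf_{\lambda,\mu>0}\sup_{P\in\mathcal M}P\big\{\|\hat h-h_0\|_2\ge c\,n^{-\kappa(\beta,2p)}\big\}\ge\tfrac1{24}.$$

Theorem 2 also gives rates when the critic is too smooth for closedness to hold.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, $2t\ge\beta$, $N_{\mathcal G}(\mu)\lesssim\mu^{-p}$, and $\omega(\mu)\lesssim\mu^\gamma$ for $\mu\le1$, where*
$$\max\Big\{p,\ \frac{\max\{1,\beta\}}{1+\beta}\Big\}<\gamma\le1.$$
*Then, with suitable tuning, $\|I_0(\check h-h_0)\|_2=O_p(n^{-\kappa(\beta,p/\gamma)})$.*

For instance, let $\mathcal G=H^\nu([0,1]^d)$, and suppose that $\mathcal T$ maps $\mathcal H$ boundedly only into $H^s$, with $s<\nu$. Sobolev interpolation gives $\gamma=s/\nu$. In the stated range the rate is again minimax, by Theorem 3 with $H^s$ in the role of $\mathcal G$.

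Finally, we return to the target parameter.

**Corollary 3.** *Suppose the primal and dual equations satisfy the conditions of Corollary 1, with source orders $\beta_h,\beta_g>0$ and a common $p$. Use split KRAS, tuned as in (c) for the primal equation and as in (b) for the dual. Then $\hat\theta$ is asymptotically linear and normal if*
$$\kappa(\beta_g,p)>\frac{p}{2(1+\beta_h+p)}.$$
*The roles of the two equations may be exchanged. In particular, $\max\{\beta_h,\beta_g\}\ge p$ suffices.*

The corresponding condition in OR is $\min\{\max\{\beta_h,\beta_g\},1\}>p/(1-p)$, which cannot hold when $p\ge1/2$. By Corollary 3, source order one in either equation suffices for all bounded kernels.

## 5. Contrasting the Results with Other Estimation Strategies

### 5.1 Other adversarial estimators

Bennett et al. (2023) study $\mathcal L^2$-penalized adversarial estimators over general classes, including iterated versions. Tan and Syrgkanis (2026) make their tuning adaptive. These analyses yield RMSE bounds of the form $\delta_n^{\beta/(1+\beta)}$, and OR conjectured similar bounds for iterated KRAS. The exponent $\kappa(\beta,2p)$ is strictly larger than the corresponding $\beta/\{2(1+\beta)(1+p)\}$. Those papers use an $\mathcal L^2$ source condition and different realizability assumptions, so their results and ours are not nested.

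For kernel maximal moment estimators, OR report the rate $n^{-\beta/(2+2\beta)}$ for $\beta\le2$, due to Park et al. (2024). It requires a source condition for an operator that is further smoothed by the critic's kernel. We show that under Assumptions 1–4 this rate is attainable exactly when $\beta\ge p$.

### 5.2 Kernel instrumental variable regression

Wang et al. (2021) and Meunier et al. (2024) obtain minimax $\mathcal L^2$ rates under link conditions, which bound the weak norm from below. Baquet and Van Bever (2026) treat general link functions. The model of OR has no link condition, and its minimax RMSE has a different form.

The weak rate in Corollary 1(c) is the regression rate of Caponnetto and De Vito (2007), and our weak-error lower bound is their type of argument. Singh et al. (2019) reach this rate for two-stage kernel regression when the first-stage sample is sufficiently larger than the second. Corollary 1(c) shows that KRAS reaches it from a single sample.

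### 5.3 Many instruments

Split-sample instruments are due to Angrist and Krueger (1995), and $\check h_\lambda$ is a regularized kernel version of their unbiased split-sample estimator. In linear models with $k$ instruments, the contrast between $k$ and $\sqrt k$ is well known (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Bibaut et al. (2024) identify the same bias in adversarial NPIV estimators with discrete instruments, and remove it by a jackknife. Ghassami et al. (2025) debias the projected loss with influence functions.

Our contribution is the exact rate under Assumptions 1–3. This includes the range in which the effective dimension of the unknown function exceeds $n\lambda$. The lower bound compares two mixtures, in the spirit of Robins et al. (2009). We use log-concavity of the posterior in place of their partition of the sample space, so the construction applies to general kernels.

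## 6. Discussion

We have found the minimax RMSE under RKHS source conditions, an estimator that attains it, and the range of $\beta$ in which KRAS is guaranteed to attain it.

Some limitations remain. The tuning uses $\beta$ and $p$, and the optimal penalties for the RMSE and the weak error differ. Theorem 2 holds at a fixed confidence level, whereas Theorem 1 has exponential tails. The lower bounds are uniform over a model in which the operator varies, so faster convergence is possible at a fixed law. Finally, we do not claim that the condition in Corollary 3 is necessary.

## Appendix A. Proofs of the Main Results

### A.1 Notation and a common reduction

In Sections A.1–A.3, the constants in $\lesssim$ depend only on the quantities listed in the theorem being proved. They do not depend on $C_0\ge1$, which is chosen last.

Write $m(O;g)=\langle\chi,g\rangle_{\mathcal G}$, where $\|\chi\|\le1$. Let $F=\mathbb E(\phi\mid Z)$, so that $Ah=\langle F,h\rangle$ and $\Sigma=\mathbb E(F\otimes F)\preceq I$. Put $\omega=\omega(\mu)$ and
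$$V=(\Gamma+\mu)^{1/2},\qquad\tilde\psi=V^{-1}\psi,\qquad B=\mathbb E(\tilde\psi\otimes\phi),\qquad M=V^{-1}B,\qquad \hat Q=V^{-1}(\hat\Gamma+\mu)V^{-1}.$$
The operator $\Lambda=\mathbb E(\tilde\psi\otimes\tilde\psi)$ satisfies $\Lambda\preceq I$ and $\operatorname{tr}\Lambda=N_{\mathcal G}(\mu)$. By Assumption 1 and (1),
$$\|\tilde\psi\|^2,\ \|V^{-1}\chi\|^2\le1/\mu,\qquad \mathbb E(V^{-1}\chi\otimes V^{-1}\chi)\preceq\Lambda,\qquad\mathbb EV^{-1}\chi=Bh_0 .$$

The objective in the definition of $\omega$ equals $\|Ah\|_2^2-2\langle Vg,Bh\rangle+\|Vg\|^2$. It is minimized at $g=Mh$, with value $\|Ah\|_2^2-\|Bh\|^2$. Hence, with $\varrho=F-M^*\psi$,
$$0\preceq\Sigma-B^*B\preceq\omega I,\qquad\mu\|M\|^2\le\omega,\qquad\mathbb E(\varrho\otimes\varrho)\preceq\omega I. \tag{7}$$

Let $D=\Sigma+\lambda$, $h_\lambda=D^{-1}\Sigma h_0$ and $b_\lambda=h_0-h_\lambda=\lambda D^{-1}h_0$. For $0\le\nu\le t$ we have $s^\nu q_t(s)\le t^\nu$. Assumption 2 and the spectral theorem therefore give
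$$\|q_t(\Sigma/\lambda)h_0\|^2\lesssim\lambda^{\min\{\beta,2t\}},\qquad\|Aq_t(\Sigma/\lambda)h_0\|_2^2\lesssim\lambda^{\min\{\beta+1,2t\}}. \tag{8}$$
With $t=1$, these are bounds on $b_\lambda$.

Let $J:\mathcal H\to\mathcal L^2(P_W)$ be given by $Jh=I_0h$. Then $\|J\|_{\rm HS}^2\le\mathbb EK_{\mathcal H}(W,W)\le1$. We treat both errors at once by considering
$$(U,v_U)=(\sqrt\lambda J,\ 1)\qquad\text{and}\qquad(U,v_U)=(D^{1/2},\ N_A(\lambda)).$$
In both cases $\|UD^{-1/2}\|\le1$. Moreover, for any $P:\mathcal G\to\mathcal H$,
$$\|D^{1/2}P\|\lesssim1,\ \ \|D^{1/2}P\|_{\rm HS}^2\lesssim N_A(\lambda)\quad\Longrightarrow\quad\|UP\|\lesssim1,\ \ \|UP\|_{\rm HS}^2\lesssim v_U. \tag{9}$$
For the first choice of $U$, this holds because $\|\sqrt\lambda JP\|_{\rm HS}\le\|J\|_{\rm HS}\|D^{1/2}P\|$.

It suffices to prove that the relevant one-step estimator $\tilde h_\lambda\in\{\hat h_\lambda,\check h_\lambda\}$ satisfies
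$$\|U(\tilde h_\lambda-h_\lambda)\|^2\lesssim(v_U+x)/n+\lambda\mathcal R. \tag{10}$$
To see this, note that the proofs of (10) do not use $\lambda\le1$, and that the other hypotheses persist as $\lambda$ increases. So (10) applies at $\lambda,\dots,t\lambda$, where its right side grows by at most a factor $t$. By (4), the extrapolation of the functions $h_{j\lambda}$ equals $h_0-q_t(\Sigma/\lambda)h_0$. A union bound and (8) then give (5) and (6).

### A.2 Proof of Theorem 1

Here $\omega\le(1+L^2)\mu$ and $\mu\le\lambda$. By (7), $\|M\|\lesssim1$, and $D_*=B^*B+\lambda$ satisfies $D_*\preceq D\preceq(2+L^2)D_*$. Thus $P=D_*^{-1}B^*$ satisfies the hypothesis of (9).

Put $h_*=PBh_0$ and $u_*=B(h_0-h_*)$. Then
$$B^*u_*=\lambda h_*,\qquad\|h_*\|,\ \|h_0-h_*\|\le\|h_0\|\le R,\qquad\|u_*\|\le R\sqrt\lambda .$$
Since $h_*-h_\lambda=D_*^{-1}(D_*-D)b_\lambda$, (7) and (8) give
$$\|D^{1/2}(h_*-h_\lambda)\|^2\lesssim\mu^2\lambda^{\min\{\beta,2\}-1}. \tag{11}$$

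*Concentration.* Define
$$\Xi=(\mathbb E_n-\mathbb E)(\tilde\psi\otimes\phi),\qquad\Xi_0=(\mathbb E_n-\mathbb E)(\tilde\psi\otimes\tilde\psi)=\hat Q-I,$$
$$\xi=(\mathbb E_n-\mathbb E)\big\{V^{-1}\chi-\tilde\psi\,(\langle\phi,h_*\rangle+\langle\tilde\psi,u_*\rangle)\big\}.$$
The scalar factor in $\xi$ is bounded, because $\langle\tilde\psi,u_*\rangle=\langle\psi,M(h_0-h_*)\rangle$. So Lemma 1 applies to $\Xi$, to $\sqrt\mu\,\Xi_0$, and to a constant multiple of $\xi$.

Let $s=\{N_{\mathcal G}(\mu)+x\}/n$, so that $s\le\mu/C_0$. Ten applications of Lemma 1 show that, with probability at least $1-10e^{-x}$ and for both choices of $U$,
$$\|\Xi\|^2+\mu\|\Xi_0\|^2+\|\xi\|^2\lesssim s,\qquad\|\Xi^*u_*\|^2\lesssim\lambda x/n,$$
$$\|UP\Xi\|^2+\mu\|UP\Xi_0\|^2+\|UP\xi\|^2\lesssim(v_U+x)/n .$$
For large $C_0$, this implies $\hat Q\succeq I/2$.

*A preliminary bound.* Let $\hat B=B+\Xi$ and $\hat u=\hat Q^{-1}(V^{-1}\mathbb E_n\chi-\hat B\hat h_\lambda)$. Equation (3) reads $\hat B^*\hat u=\lambda\hat h_\lambda$. Thus $\Delta=\hat h_\lambda-h_*$ and $z=\hat u-u_*$ satisfy
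$$\lambda\Delta-\hat B^*z=\Xi^*u_*,\qquad\hat Qz+\hat B\Delta=\xi. \tag{12}$$
Take inner products with $\Delta$ and $z$, and add:
$$\lambda\|\Delta\|^2+\langle z,\hat Qz\rangle=\langle\Delta,\Xi^*u_*\rangle+\langle z,\xi\rangle .$$
Hence $\lambda\|\Delta\|^2+\|z\|^2\lesssim s$. This also proves the inequality in Remark 1.

*The refined bound.* The second equation in (12) gives $z=\xi-\Xi_0z-B\Delta-\Xi\Delta$. Substituting this in the term $B^*z$ of the first equation yields
$$\Delta=P(\xi-\Xi_0z-\Xi\Delta)+D_*^{-1}\Xi^*(z+u_*).$$
Since $\|UD_*^{-1}\|^2\lesssim1/\lambda$,
$$\|U\Delta\|^2\lesssim\frac{v_U+x}{n}\Big(1+\frac s\mu+\frac s\lambda\Big)+\frac{s^2}\lambda+\frac xn\lesssim\frac{v_U+x}n+\frac{N_{\mathcal G}(\mu)^2}{n^2\lambda}.$$
Together with (11), this is (10). ∎

### A.3 Proof of Theorem 2

*Step 1: the first-sample design.* By (7) and $\omega\ge\mu$, we have $\|\varrho\|\le2\sqrt{\omega/\mu}$. Apply Lemma 2 to $\psi$ and to $\varrho/(2\sqrt{\omega/\mu})$, and apply Markov's inequality twice. With probability at least $1-\eta/(2t)$,
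$$\hat Q\succeq\tfrac12I,\qquad\mathbb E_n(\varrho\otimes\varrho)\preceq8\omega I,\qquad\mathbb E_n\|\tilde\psi\|^2\lesssim N_{\mathcal G}(\mu),\qquad\mathbb E_n\|D^{-1/2}F\|^2\lesssim N_A(\lambda).$$
This event depends only on the first-sample values $Z_1,\dots,Z_n$. We condition on such values for the rest of the proof.

Write $V\hat M=B_1+\Xi_1$, where
$$B_1=\hat Q^{-1}\mathbb E_n(\tilde\psi\otimes F),\qquad\Xi_1=\hat Q^{-1}\mathbb E_n\{\tilde\psi\otimes(\phi-F)\}.$$
Because $\mathbb E_n(\tilde\psi\otimes\tilde\psi)\preceq\hat Q$, any scalars $y_1,\dots,y_n$ satisfy $\|\hat Q^{-1}\mathbb E_n(\tilde\psi y)\|^2\le2\mathbb E_ny^2$. Also
$$B_1-B=\hat Q^{-1}\{\mathbb E_n(\tilde\psi\otimes\varrho)-\mu V^{-1}M\},\qquad\|\mu V^{-1}M\|\le\sqrt\omega .$$
It follows that
$$\|B_1-B\|\le6\sqrt\omega,\qquad\|B_1D^{-1/2}\|\le2,\qquad\|B_1D^{-1/2}\|_{\rm HS}^2\lesssim N_A(\lambda).$$

Let $\bar D=B_1^*B+\lambda$. Then $\bar D-D=(B_1-B)^*B-(\Sigma-B^*B)$. By (7),
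$$\|(\bar D-D)h\|\le7\sqrt\omega\,\|Ah\|_2\ \text{ for all }h,\qquad\text{so}\qquad\|D^{-1/2}(\bar D-D)D^{-1/2}\|\le\tfrac12. \tag{13}$$
Thus $\bar D$ is invertible and $\|D^{1/2}\bar D^{-1}D^{1/2}\|\le2$. Define
$$P_1=(\bar D^*)^{-1}B^*,\qquad P_2=\bar D^{-1}B_1^*,\qquad\Pi=I-BP_2,\qquad\bar h=P_2Bh_0,\qquad u=B(h_0-\bar h).$$
These objects are nonrandom under our conditioning. Both $P_1$ and $P_2$ satisfy the hypothesis of (9), and $\|\Pi\|\le5$. From $h_0-\bar h=\lambda\bar D^{-1}h_0$ we get
$$B_1^*u=\lambda\bar h,\qquad\|\bar h\|\le3R,\qquad\|u\|\le2R\sqrt\lambda .$$
Finally, $\bar h-h_\lambda=\bar D^{-1}(\bar D-D)b_\lambda$. So (8) and (13) give
$$\|D^{1/2}(\bar h-h_\lambda)\|^2\lesssim\frac\omega\lambda\|Ab_\lambda\|_2^2\lesssim\omega\lambda^{\min\{\beta,1\}}. \tag{14}$$

*Step 2: products of the noise terms.* Define the second-sample errors
$$\Xi_2=(\mathbb E_n'-\mathbb E)(\tilde\psi\otimes\phi),\qquad\xi=(\mathbb E_n'-\mathbb E)\{V^{-1}\chi-\tilde\psi\langle\phi,\bar h\rangle\}.$$
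The pair $(\Xi_2,\xi)$ is independent of $\Xi_1$.

Each of $\Xi_1,\Xi_2,\xi$ is regular in the sense of Lemma 3, with $K\lesssim1$. Indeed, their summands are independent and centered, with squared norm $\lesssim1/\mu\le n$. For $\Xi_2$ and $\xi$, the average covariance is at most a constant times $\Lambda$. For $\Xi_1$, it is at most $\hat Q^{-1}\mathbb E_n(\tilde\psi\otimes\tilde\psi)\hat Q^{-1}$, which has norm at most $2$ and trace $\lesssim N$.

Put
$$G_1=\Xi_1P_1\Xi_1,\qquad G_2=\Xi_2P_2\Xi_2,\qquad G_3=\Xi_2P_2\xi,$$
$$H_1=\Xi_1-G_1,\qquad H_2=\Xi_2-G_2,\qquad H_3=\xi-G_3 .$$
We have $\|P_i\|^2\lesssim1/\lambda$, $\|P_i\|_{\rm HS}^2\lesssim N/\lambda$ and $n\lambda\ge1$. So Lemma 3 gives
$$\mathbb E\|G_j\|_{\rm HS}^2\lesssim\frac N{n^2\lambda}\le\min\Big\{\lambda\varepsilon^2,\frac Nn\Big\},\qquad\mathbb E\|H_j\|_{\rm HS}^2\lesssim\frac Nn .$$

Next expand
$$H_1^*\Pi H_2=\Xi_1^*\Pi H_2-G_1^*\Pi\,\Xi_2+G_1^*\Pi G_2 .$$
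Apply Lemma 3(a) to the adjoint of the first term given the second sample, and to the second term given the first sample. Both have expected squared norm $\lesssim N/n^2\le\lambda^2\varepsilon^2$. The third term has norm at most $5\|G_1\|\|G_2\|$. The same argument applies to $H_1^*\Pi H_3$. Lemma 3(a) also gives $\mathbb E\|\Xi_1^*u\|^2\lesssim\lambda/n\le\lambda^2\varepsilon^2$.

By Markov's inequality and (9), the following hold with conditional probability at least $1-\eta/(2t)$, for both choices of $U$:
$$\max_j\|G_j\|\lesssim\sqrt\lambda\,\varepsilon,\qquad\|UP_2\Xi_2\|+\|UP_2\xi\|\lesssim\sqrt{v_U/n}, \tag{15}$$
$$\|H_1^*\Pi H_2\|+\|H_1^*\Pi H_3\|+\|H_1^*u\|\lesssim\lambda\varepsilon. \tag{16}$$

*Step 3: factorization.* The operators $P_i\Xi_i$ may have large norm, but their squares are small. By (15), $(P_i\Xi_i)^2=P_iG_i$ has norm $\lesssim\varepsilon$, and hence at most $1/2$ for large $C_0$. Put $T_i=(I-P_iG_i)^{-1}$. Then $\|T_i\|\le2$, and $I+P_i\Xi_i$ is invertible, with
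$$(I+P_i\Xi_i)^{-1}=(I-P_i\Xi_i)T_i,\qquad\Xi_i(I+P_i\Xi_i)^{-1}=H_iT_i. \tag{17}$$

The split estimator solves $\hat D\check h_\lambda=(B_1+\Xi_1)^*V^{-1}\mathbb E_n'\chi$, where
$$\hat D=(B_1+\Xi_1)^*(B+\Xi_2)+\lambda .$$
Multiplying out verifies the two identities
$$\hat D=(I+P_1\Xi_1)^*\bar D(I+P_2\Xi_2)+\Xi_1^*\Pi\,\Xi_2,\qquad(B_1+\Xi_1)^*=(I+P_1\Xi_1)^*B_1^*+\Xi_1^*\Pi. \tag{18}$$
By (17), the first identity becomes
$$\hat D=(I+P_1\Xi_1)^*\,\tilde D\,(I+P_2\Xi_2),\qquad\tilde D=\bar D+T_1^*H_1^*\Pi H_2T_2 .$$
By (16), $\|\tilde D-\bar D\|\le\lambda/4$ for large $C_0$. With (13), this shows that $\tilde D$ is invertible and $\|D^{1/2}\tilde D^{-1}D^{1/2}\|\le4$. In particular, $\hat D$ is invertible.

*Step 4: the error.* Since $B_1^*u=\lambda\bar h$,
$$\hat D(\check h_\lambda-\bar h)=(B_1+\Xi_1)^*\xi+\Xi_1^*u .$$
From the definition of $\hat D$,
$$\hat DP_2\xi=B_1^*\xi+\Xi_1^*(I-\Pi)\xi+(B_1+\Xi_1)^*G_3 .$$
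Subtract, and use the second identity in (18):
$$\hat D(\check h_\lambda-\bar h-P_2\xi)=\Xi_1^*(\Pi H_3+u)-(I+P_1\Xi_1)^*B_1^*G_3 .$$
Therefore $y=(I+P_2\Xi_2)(\check h_\lambda-\bar h-P_2\xi)$ satisfies
$$\tilde Dy=T_1^*H_1^*(\Pi H_3+u)-B_1^*G_3 .$$
By (15), (16) and $\|D^{-1/2}B_1^*\|\le2$, we get $\|D^{1/2}y\|\lesssim\sqrt\lambda\,\varepsilon$. In particular, $\|y\|\lesssim1$.

By (17), $(I+P_2\Xi_2)^{-1}=I-P_2H_2T_2$. Hence
$$\check h_\lambda-\bar h=P_2\xi+y-P_2(\Xi_2-G_2)T_2y .$$
Applying (9) and (15) once more gives
$$\|U(\check h_\lambda-\bar h)\|^2\lesssim\frac{v_U}n+\lambda\varepsilon^2=\frac{v_U+1}n+\frac N{n^2\lambda}.$$
Together with (14), this is (10). ∎

### A.4 Proof of Corollary 1

*(a)* We have $(n\lambda)^{-2}=\lambda^{\beta+\max\{\beta,2p\}}$ and $N_{\mathcal G}(\mu)^2\lesssim\lambda^{-\max\{\beta,2p\}}$. The first term of $\mathcal R$ equals $\lambda^\beta$. So for fixed $x$, every term in (5) is $O(\lambda^\beta)$. The side condition holds for large $n$, because $(1+p)\max\{2,\beta\}<2+\beta+\max\{\beta,2p\}$ gives $n\mu^{1+p}\to\infty$.

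*(b)* Now $(n\lambda)^{-2}=\lambda^{\beta+\max\{\beta,p\}}$, $N\lesssim\lambda^{-\max\{\beta,p\}}$ and $200\,\omega\le\lambda^{\max\{1,\beta\}}$. Hence $\varepsilon^2+\mathcal R\lesssim\lambda^\beta$. Since $\lambda\ge n^{-1/(1+\beta)}$, the product $n\mu$ grows polynomially in $n$.

*(c)* This $\lambda$ is larger than those in (a) and (b). So the side conditions and the bound $\mathcal R\lesssim\lambda^\beta$ still hold. Also $\{N_A(\lambda)+1\}/n\lesssim\lambda^{1+\beta}$. The right side of (6) is thus $O(\lambda^{1+\beta})$. ∎

### A.5 Proof of Theorem 3

Let $e_j$ be eigenfunctions of $\Gamma$ that are orthonormal in $\mathcal L^2(Q_Z)$. They are orthogonal in $\mathcal G$, with $\|e_j\|_{\mathcal G}^2=1/\sigma_j$.

*Step 1: construction.* Put $a=n^{-2\kappa(\beta,p)/\beta}$, $k=\lceil a^{-p}\rceil$ and $\alpha=\sigma_{k+1}/16\asymp a$. In the span of $e_1,\dots,e_{k+1}$, choose functions $g_1,\dots,g_k$ that have mean zero and are orthonormal in $\mathcal L^2(Q_Z)$. Let $\pi$ be the standard Gaussian law on $\mathbb R^k$, conditioned on $|\zeta|^2\le4k$. Set
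$$f_\zeta=\sqrt{\alpha/k}\ \sum_{j=1}^k\zeta_jg_j .$$
Then $\|f_\zeta\|_2^2=\alpha|\zeta|^2/k$ and $\|f_\zeta\|_\infty\le\|f_\zeta\|_{\mathcal G}\le1/2$.

For $\vartheta\in[0,1]$, let $P_{\vartheta,\zeta}$ have density
$$\{1+f_\zeta(z)\ell(w)\}\{1+\vartheta yf_\zeta(z)\}$$
with respect to $Q_W\times Q_Z\times{\rm Unif}\{-1,1\}$. The marginals of $W$ and $Z$ are $Q_W$ and $Q_Z$. Moreover,
$$\rho=\vartheta f_\zeta,\qquad Ah=\langle\varphi_0,h\rangle+f_\zeta\langle\varphi_1,h\rangle,\qquad\Sigma=\varphi_0\otimes\varphi_0+\|f_\zeta\|_2^2\,\varphi_1\otimes\varphi_1 .$$
Assumption 3 holds because $\|\varphi_0\|,\|\varphi_1\|\le1$.

The minimal-norm solution is $h_\vartheta=\vartheta\varphi_1/\|\varphi_1\|_{\mathcal H}^2$, which does not depend on $\zeta$. Since $\int\ell\,h_\vartheta\,dQ_W=\vartheta$, we have $\|h_\vartheta\|_2\ge\vartheta$. The vector $\varphi_1$ is an eigenvector of $\Sigma$, with eigenvalue $\|f_\zeta\|_2^2\|\varphi_1\|_{\mathcal H}^2$.

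Take $\vartheta=c_*a^{\beta/2}$ with $c_*$ small. Then $P_{\vartheta,\zeta}\in\mathcal M$ whenever $|\zeta|^2\ge k/2$, an event whose $\pi$-probability tends to one. The laws $P_{0,\zeta}$ always belong to $\mathcal M$, and their minimal-norm solution is zero.

*Step 2: the two mixtures are close.* Let $\bar P_\vartheta=\int P_{\vartheta,\zeta}^{\,n}\,d\pi(\zeta)$. The data $\mathcal D=(W_i,Z_i)_{i\le n}$ have the same law under $\bar P_0$ and $\bar P_\vartheta$. The posterior $\pi_{\mathcal D}$ of $\zeta$ has density proportional to
$$e^{-|\zeta|^2/2}\,1\{|\zeta|^2\le4k\}\prod_i\{1+f_\zeta(Z_i)\ell(W_i)\}.$$
Each factor in the product is positive and affine in $\zeta$ on the ball. So Lemma 4 applies to both $\pi$ and $\pi_{\mathcal D}$. Let $\bar\zeta$ be the posterior mean.

The variational inequality for relative entropy, together with Lemma 4 for the centered law $\pi$, gives
$$|\bar\zeta|^2\le{\rm KL}(\pi_{\mathcal D}\,\|\,\pi)+\log\int e^{\bar\zeta^\top\zeta}d\pi(\zeta)\le{\rm KL}(\pi_{\mathcal D}\,\|\,\pi)+|\bar\zeta|^2/2 .$$
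The mean of this divergence is the mutual information between $\zeta$ and $\mathcal D$. That is at most the average divergence of the law of $\mathcal D$ given $\zeta$ from $(Q_W\times Q_Z)^n$. This in turn is at most $n\sup_\zeta\|f_\zeta\|_2^2\le4n\alpha$. Hence
$$\mathbb E|\bar\zeta|^2\le\min\{4k,\ 8n\alpha\}. \tag{19}$$

Let $\chi^2_{\mathcal D}$ be the chi-squared divergence of the law of $(Y_i)_{i\le n}$ given $\mathcal D$ under $\bar P_\vartheta$ from that under $\bar P_0$. The latter law is uniform. For independent $\zeta,\zeta'\sim\pi_{\mathcal D}$,
$$1+\chi^2_{\mathcal D}=\mathbb E_{\zeta,\zeta'}\prod_i\{1+\vartheta^2f_\zeta(Z_i)f_{\zeta'}(Z_i)\}\le\mathbb E_{\zeta,\zeta'}\exp(\zeta^\top\mathbf G\zeta'),$$
where $\mathbf G_{jl}=(\vartheta^2n\alpha/k)\,\mathbb E_n(g_jg_l)$. Apply Lemma 4 first to $\zeta$ and then to $\zeta'$, using $|\zeta'|^2,|\bar\zeta|^2\le4k$. This gives
$$\log(1+\chi^2_{\mathcal D})\le\|\mathbf G\|\,|\bar\zeta|^2+4k\|\mathbf G\|^2. \tag{20}$$

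Apply Lemma 2 with $\mu=\sigma_{k+1}$. With probability tending to one, $\mathbb E_ng^2\le3\|g\|_2^2$ for all $g$ in the span of the $g_j$. On this event,
$$\|\mathbf G\|\le G_*:=3\vartheta^2n\alpha/k\asymp c_*^2\,na^{1+\beta+p}.$$
Recall that $n^2=a^{-2-\beta-\max\{\beta,p\}}$. By (19),
$$G_*\,\mathbb E|\bar\zeta|^2\lesssim c_*^2\min\{na^{1+\beta},\ n^2a^{2+\beta+p}\}\le c_*^2,\qquad kG_*^2\lesssim a^{\min\{\beta,p\}}\to0 .$$
The total variation distance between $\bar P_0$ and $\bar P_\vartheta$ is at most $\mathbb E\min\{1,(\chi^2_{\mathcal D})^{1/2}\}$. By (20) and Markov's inequality, it is at most $1/4$ for small $c_*$ and large $n$.

*Step 3: conclusion for the RMSE.* For any estimator $\tilde h$,
$$\bar P_0(\|\tilde h\|_2\ge\vartheta/2)+\bar P_\vartheta(\|\tilde h-h_\vartheta\|_2\ge\vartheta/2)\ge3/4 .$$
So one of these probabilities is at least $3/8$. The prior mass of laws outside $\mathcal M$ tends to zero, and $\vartheta=c_*n^{-\kappa(\beta,p)}$. This proves the first claim.

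*Step 4: the weak error.* Let $\mathcal H=\mathcal G$ and $W=Z$, so that $\Sigma=\Gamma$. Put $a=n^{-1/(1+\beta+p)}$ and $k=\lceil a^{-p}\rceil$. For $\tau\in\{-1,1\}^k$, let $Y\in\{-1,1\}$ have conditional mean
$$h_\tau=c_*(\sigma_k^{1+\beta}/k)^{1/2}\sum_{j\le k}\tau_je_j .$$
Then $\|\Sigma^{-\beta/2}h_\tau\|_{\mathcal H}\le c_*$ and $\|h_\tau\|_\infty\le c_*$. So these laws lie in $\mathcal M$ for small $c_*$.

The Varshamov–Gilbert bound gives at least $2^{k/8}$ of them with pairwise weak distances $\gtrsim c_*a^{(1+\beta)/2}$. Their pairwise $n$-sample relative entropies are $\lesssim c_*^2na^{1+\beta}\asymp c_*^2k$. Fano's inequality completes the proof (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5). ∎

### A.6 Proof of Theorem 4

Identify $\mathcal H$ with $\mathbb R$. Let $\mathbf K$ be the Gram matrix of $K_{\mathcal G}$, and put
$$\mathbf P=\mathbf K(\mathbf K+n\mu)^{-1},\qquad s=\mathbf W^\top\mathbf P\mathbf W/n,\qquad\tau=\operatorname{tr}(\mathbf P)/n .$$
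If $Y=\vartheta W$, then $\hat h_\lambda=\vartheta s/(s+\lambda)$. So $\hat h=\vartheta\{1-q_t(s/\lambda)\}$.

Let $a=n^{-2/(2+\beta+2p)}$ and $k=\lceil a^{-p}\rceil$. By Theorem 3, it suffices to prove a lower bound of order $a^{\beta/2}$.

Apply Lemma 2 at level $\sigma_k/2$. With probability tending to one, the $k$th eigenvalue of $\hat\Gamma$ is at least $\sigma_k/4$. Since $k/n\ge a^{1+\beta/2}$, on this event
$$\tau\ge c_1a^{\beta/2}\,\frac{a^2}{a+\mu}\qquad\text{for all }\mu>0, \tag{21}$$
with a constant $c_1\in(0,1]$. Let $\mathcal E=\{\tau\ge c_1a^{\beta/2}\lambda\}$. This event has the same probability under every law in $\mathcal M$.

*Case 1: $P(\mathcal E)\ge1/2$.* Let $W$ be uniform and independent of $Z$, and let $Y=W$. This law is in $\mathcal M$, with $h_0=0$. Given the $Z_i$, the variable $s$ has mean $\tau$ and second moment at most $3\tau^2$. By the Paley–Zygmund inequality, $s\ge\tau/2$ with conditional probability at least $1/12$. So with probability at least $1/24$,
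$$|\hat h-h_0|\ge\frac s{s+\lambda}\ge\frac{c_1a^{\beta/2}}4 .$$

*Case 2: $P(\mathcal E)<1/2$.* For large $n$, the event $\mathcal E^c$ meets the event in (21). Hence $a^2/(a+\mu)\le\lambda$.

Let $f=\sqrt{\sigma_k}\,e_k$, so that $\|f\|_\infty\le\|f\|_{\mathcal G}=1$. Take $\mathbb E(W\mid Z)=f(Z)$ and $Y=\vartheta W$, with $\vartheta=\min\{R,1\}\sigma_k^{\beta/2}$. Then $\Sigma=\sigma_k$ and $h_0=\vartheta$, and the law is in $\mathcal M$.

With $\mathbf f=(f(Z_i))_{i\le n}$, we have $\mathbb E(s\mid Z_1,\dots,Z_n)\le\mathbf f^\top\mathbf P\mathbf f/n+\tau$. Since $\mathbf P\preceq I$ and $\mathbf P\preceq\mathbf K/(n\mu)$,
$$\mathbb E\,\frac{\mathbf f^\top\mathbf P\mathbf f}{n}\le\min\Big\{\sigma_k,\ \frac{\sigma_k^2+\sigma_k/n}\mu\Big\}\lesssim\frac{a^2}{a+\mu}\le\lambda .$$
Also $\tau\le\lambda$ on $\mathcal E^c$. Thus $\mathbb E(s1_{\mathcal E^c})\le C\lambda$ for a constant $C$, and $s\le4C\lambda$ with probability at least $1/4$. On that event, $|\hat h-h_0|\ge\vartheta q_t(4C)\gtrsim a^{\beta/2}$. ∎

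### A.7 Proofs of Corollaries 2 and 3

*Corollary 2.* The eigenvalues of $\Gamma$ satisfy $\sigma_j\lesssim j^{-1/p}$, because $j/2\le N_{\mathcal G}(\sigma_j)$ whenever $\sigma_j>0$. Write $A=(A-I_0M)+I_0M$, with $M$ computed at $\mu=j^{-1/p}$. By (7), the $j$th singular value of $A$ is at most
$$\sqrt\omega+\sqrt{\sigma_j\omega/\mu}\lesssim j^{-\gamma/(2p)}.$$
As $p<\gamma$, this gives $N_A(\lambda)\lesssim\lambda^{-p/\gamma}$.

Take $\lambda=n^{-2\kappa(\beta,p/\gamma)/\beta}$ and $\mu=c\lambda^{\max\{1,\beta\}/\gamma}$, with $c$ small. The lower bound on $\gamma$ makes $n\mu$ grow polynomially. The proof of Corollary 1(b) now applies with $p/\gamma$ in place of $p$. ∎

*Corollary 3.* By Corollary 1, the primal weak error times the dual RMSE is $O_p(n^{-\nu})$, where
$$\nu=\frac12-\frac p{2(1+\beta_h+p)}+\kappa(\beta_g,p)>\frac12 .$$
Both estimates are consistent in $\mathcal L^2$. The primal estimate is also bounded in probability in $\mathcal H$-norm, and hence in supremum norm. The true dual solution is bounded. With Assumption 1, these facts show that (2) is estimated consistently in $\mathcal L^2$. The criterion recalled in Section 2 therefore applies.

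Finally, if $\beta_g\ge p$, then $\kappa(\beta_g,p)\ge p/(2+2p)$. This exceeds $p/\{2(1+\beta_h+p)\}$ because $\beta_h>0$. ∎

## Appendix B. Supporting Lemmas

**Lemma 1.** *Let $a$ and $b$ be random vectors in separable Hilbert spaces, with $\|a\|^2\le1/\mu$, $\|b\|\le1$ and $\mathbb E(a\otimes a)\preceq\Lambda\preceq I$. Let $U$ be a fixed bounded operator and let $1\le x\le n\mu$. With probability at least $1-e^{-x}$,*
$$\|U(\mathbb E_n-\mathbb E)(a\otimes b)\|_{\rm HS}^2\le C\{\operatorname{tr}(U\Lambda U^*)+x\|U\|^2\}/n,$$
*where $C$ is universal.*

*Proof.* We use the following consequence of the inequality of Bousquet (2002). Let $\bar X$ be the mean of $n$ i.i.d. centered Hilbert space vectors, with $\|X\|\le K$ and $\sup_{\|T\|\le1}\mathbb E\langle T,X\rangle^2\le\sigma^2$. Then with probability at least $1-e^{-x}$,
$$\|\bar X\|\le2\mathbb E\|\bar X\|+\sigma\sqrt{2x/n}+2Kx/n .$$
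Take $X=Ua\otimes b-\mathbb E(Ua\otimes b)$, with the Hilbert–Schmidt norm. Then $\mathbb E\|\bar X\|^2\le\operatorname{tr}(U\Lambda U^*)/n$, and we may take $K=2\|U\|/\sqrt\mu$. For $\|T\|_{\rm HS}\le1$,
$$\mathbb E\langle T,Ua\otimes b\rangle^2\le\mathbb E\|T^*Ua\|^2\le\|U\|^2 .$$
Finally, $x\le n\mu$ gives $Kx/n\le2\|U\|\sqrt{x/n}$. ∎

**Lemma 2.** *Let $v$ be a random vector in a separable Hilbert space, with $\|v\|\le1$. Put $S=\mathbb E(v\otimes v)$ and $\hat S=\mathbb E_n(v\otimes v)$. There is a universal $C$ such that, if $\mu\le1$ and $n\mu\ge C\log(2n/\eta)$, then with probability at least $1-\eta$,*
$$\tfrac12(S+\mu)\preceq\hat S+\mu\preceq\tfrac32(S+\mu).$$

*Proof.* Hsu et al. (2012) prove the following. If i.i.d. centered symmetric matrices satisfy $\|X\|\le K$, $\|\mathbb EX^2\|\le\sigma^2$ and $\operatorname{tr}\mathbb EX^2\le\sigma^2k$, then
$$P\big\{\lambda_{\max}(\bar X)>\sqrt{2\sigma^2x/n}+Kx/(3n)\big\}\le kx/(e^x-x-1).$$
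The bound does not involve the dimension, so it extends to our operators through finite-rank compressions. Apply it to $X=\pm\{\tilde v\otimes\tilde v-\mathbb E(\tilde v\otimes\tilde v)\}$, where $\tilde v=(S+\mu)^{-1/2}v$. We may take $K=\sigma^2=k=1/\mu\le n$. Choosing $x$ to be a suitable multiple of $\log(2n/\eta)$ gives the claim. ∎

For the next lemma, let $\bar Y=n^{-1}\sum_iY_i$ be an average of independent centered Hilbert–Schmidt operators that map into $\mathcal G$. Vectors are viewed as operators on $\mathbb R$. Put $\Lambda_Y=n^{-1}\sum_i\mathbb EY_iY_i^*$. Call $\bar Y$ *regular* if $\|Y_i\|^2\le Kn$, $\|\Lambda_Y\|\le K$ and $\operatorname{tr}\Lambda_Y\le KN$.

**Lemma 3.** *Let $\bar X$ and $\bar Y$ be regular, and let $U$ and $P$ be fixed operators.*

*(a) $\mathbb E\|U\bar Y\|_{\rm HS}^2\le K\min\{\|U\|_{\rm HS}^2,\ N\|U\|^2\}/n$.*

*(b) If the pairs $(X_i,Y_i)$ are independent across $i$, then*
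$$\mathbb E\|\bar XP\bar Y\|_{\rm HS}^2\le K^2\{\|P\|_{\rm HS}^2+3N\|P\|^2\}/n^2 .$$

*Proof.* The left side of (a) equals $\operatorname{tr}(U\Lambda_YU^*)/n$, which gives (a).

For (b), write $n^2\bar XP\bar Y=\Theta+S_1+S_2$, where
$$\Theta=\sum_i\mathbb E(X_iPY_i),\qquad S_1=\sum_iX_iPY_i-\Theta,\qquad S_2=\sum_{i\ne j}X_iPY_j .$$
These three terms are orthogonal in mean square. For $\|T\|_{\rm HS}\le1$, the Cauchy–Schwarz inequality gives
$$\langle T,\Theta\rangle=\sum_i\mathbb E\langle X_i^*T,PY_i\rangle\le\Big(\sum_i\mathbb E\|X_i^*T\|_{\rm HS}^2\Big)^{1/2}\Big(\sum_i\mathbb E\|PY_i\|_{\rm HS}^2\Big)^{1/2}\le Kn\|P\|_{\rm HS}.$$
By independence,
$$\mathbb E\|S_1\|_{\rm HS}^2\le Kn\|P\|^2\sum_i\mathbb E\|X_i\|_{\rm HS}^2\le K^2n^2N\|P\|^2 .$$
In $S_2$, the term $(i,j)$ is correlated only with itself and with the term $(j,i)$. Hence
$$\mathbb E\|S_2\|_{\rm HS}^2\le2\sum_{i\ne j}\mathbb E\|X_iPY_j\|_{\rm HS}^2\le2n\sum_i\mathbb E\operatorname{tr}(X_iP\Lambda_YP^*X_i^*)\le2K^2n^2N\|P\|^2 .$$
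Adding the three contributions proves (b). ∎

**Lemma 4.** *Let $\zeta\in\mathbb R^k$ have density proportional to $e^{-|\zeta|^2/2}$ times a compactly supported log-concave function. Then for all $s\in\mathbb R^k$,*
$$\mathbb E\exp\{s^\top(\zeta-\mathbb E\zeta)\}\le e^{|s|^2/2}.$$

*Proof.* By the inequality of Brascamp and Lieb (1976), every law of this form has covariance matrix at most $I$. Exponential tilting preserves the form. So the Hessian of $s\mapsto\log\mathbb Ee^{s^\top\zeta}$ is at most $I$ everywhere, and Taylor's theorem gives the claim. ∎
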